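# Generalized Wake-Up with Bounded Error

Claude

*Autonomous unpublished manuscript*

ఉత్తిష్ఠత జాగ్రత ప్రాప్య వరాన్నిబోధత [13]

*Arise, awake, approach the wise, and learn.*

### Abstract

S. Jayanti showed that $n$ processes using read, write and CAS need $\Theta(n\log n)$ total work to solve the hard wake-up problem. From this he derived amortized lower bounds for approximate counters and relaxed queues. We determine how much of these bounds survives when an algorithm may err with probability $\delta\le 1/4$.

Against the strong adaptive adversary, the expected work of the hard problem is
$$\Theta\big(n\cdot\min\{\log n,\ \log\log(n/\delta)\}\big).$$
Thus a polynomially small error reduces the amortized cost exponentially, and a constant error reduces it no further. We prove the corresponding tight bound for $m\ge n^2$ operations on an $h$-approximate counter, and for $m\ge n^2$ removals from a preloaded $h$-relaxed queue, stack or priority queue, when $h=\Theta(n)$ lies in the range of Jayanti's theorems. Our algorithm also gives any $k$ of the $n$ processes the names $1,\dots,k$, with high probability, in $O(k\log\log n)$ expected total steps.

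## 1 Introduction

Many lower bounds for concurrent objects rest on one fact: a process needs time to learn that others are awake. P. Jayanti's **wake-up problem** [9] turns this fact into an $\Omega(\log n)$ bound for the slowest operation. The **generalized wake-up problem** [11, 12] turns it into bounds on total work. In particular, S. Jayanti [11] proves that the **hard** member of this family costs $\Theta(n\log n)$. He concludes that counters and fetch-and-increment objects cost $\Omega(\log n)$ amortized steps. So do counters with additive error $(1-\varepsilon)n/2$ and queues relaxed by $(1-\varepsilon)n$.

These proofs tolerate random choices, but they need every answer to be correct. They take a process that answers early, and replay the execution with only the few processes that influenced it. Even an adversary that sees all past coin tosses cannot know beforehand which processes those will be. We ask whether the bounds can be extended to algorithms that err with small probability.

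For the slowest process they can, by a short argument in Section 3. For total work they can be extended only to $\Omega(\min\{\log n,\log\log(n/\delta)\})$ steps per process. We prove this lower bound and give an algorithm that meets it. The algorithm is the main contribution. The hard problem leaves no room for approximation, since the $j$th of a sequence of solo processes must return exactly $j$. We nevertheless solve it by sampling, against an adversary that sees each sample and can delay the sampled processes.

The closest earlier work outside [11, 12] concerns renaming. Alistarh, Aspnes, Censor-Hillel, Gilbert and Zadimoghaddam [1] give $k$ participants the names $1,\dots,k$ in $O(\log k)$ expected steps each. Alistarh, Aspnes, Gilbert and Guerraoui [3] show that $\Omega(k\log k)$ total steps are necessary if the bound on the names always holds. Alistarh, Aspnes, Giakkoupis and Woelfel [2] achieve step complexity polynomial in $\log\log k$ with a *loose* namespace, of size $O(k)$ with high probability. Loose names do not solve the hard problem. Sampling has been used for approximate counting by Aspnes and Censor [5] against the strong adversary, and by Bender and Gilbert [6] against an oblivious one.

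We borrow several techniques. Our lower bound uses the schedule and knowledge sets of [9] and the reductions of [11]. Random probing of arrays of different sizes appears in [2]. Dividing names into small groups guarded by test-and-set bits appears in Berenbrink et al. [7].

## 2 Machine Model and Preliminaries

There are $n\ge2$ asynchronous processes, which share registers supporting **read**, **write** and **CAS**. A **step** is one such access, and local computation is free. A process **wakes**, and an operation **begins**, at its first step. Coins are tossed immediately after steps. The **adversary**, which may be randomized, chooses who steps next, knowing the whole past including all tosses. The **work** is the total number of steps. The expected work of an algorithm is taken under the worst adversary. Logarithms are to base 2.

Our lower bounds allow registers of unbounded size. Our algorithm uses $O(\log M)$-bit registers, where $M$ bounds $n$, the number of operations and $1/\delta$.

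Fix a configuration and a set $P$ of processes, each with a task to perform. The **lockstep run** proceeds in rounds, in each of which every unfinished process of $P$ takes one step. A CAS is *effective* if it would change the value its register has at the start of the round. Reads and ineffective CASes go first, effective CASes next, and writes last. Ties are broken by index.

The following is a version of Lemma 5.2 of [9]. We include a proof because we need the restricted run to be produced by a legal adversary.

**Theorem 2.1** (Indistinguishability). *The lockstep run determines sets $\mathrm{Kn}_t(p)\subseteq P$ of size at most $3^t$ with the following property. For each $S\subseteq P$ and each $t$, there is an adversary that schedules only processes of $S$. Its run can be coupled with the lockstep run so that every $p$ with $\mathrm{Kn}_t(p)\subseteq S$ behaves identically in both through round $t$.*

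*Proof.* In a round, the first effective CAS on a register succeeds and the other effective ones fail. Call its process the register's *winner*.

Start with $\mathrm{Kn}_0(p)=\{p\}$, and $\mathrm{Kn}_0(X)=\emptyset$ for each register $X$. Compute the sets of round $r$ from those of round $r-1$ as follows.

- A process that accesses $X$ adds the sets of $X$ and of the winner of $X$, if any.
- A register that is written takes the set of its last writer.
- Any other register adds the set of its winner, if any.

The largest size at most triples in a round.

Round $r$ of the restricted run schedules, in lockstep order, the unfinished processes with $\mathrm{Kn}_{r-1}(p)\subseteq S$. We claim that every process or register whose round-$r$ set lies in $S$ has the same state in both runs after round $r$. By induction, the scheduled steps form a subsequence of the lockstep round. In any such subsequence that retains the winner of $X$ and starts from the same value of $X$, the responses from $X$ are unchanged. So is the final value of $X$, if the lockstep round has no write to it. Otherwise the final value depends only on the last writer. This proves the claim.

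The adversary finds this schedule by simulating the lockstep run. While $\mathrm{Kn}_r(p)\subseteq S$, it gives the simulated $p$ the coins just tossed by the real $p$. Afterwards it tosses coins for $p$ itself. For every $S$, the simulation has the distribution of the lockstep run. □

Our algorithm uses three deterministic wait-free objects. The first is the double-refresh tree underlying $f$-arrays [10].

**Theorem 2.2** (Tallies). *An array of $q$ bits, which change only from 0 to 1, supports an $O(\log 2q)$-step operation $\mathrm{Count}(i)$, called after bit $i$ is set. It returns at most the number of set bits. Among any $r\ge1$ completed calls with distinct arguments, one returns at least $r$.*

*Proof.* Put a binary tree over the bits. $\mathrm{Count}(i)$ climbs from leaf $i$. At each node it makes two attempts to read the node, read its children, and CAS the node to their sum. Finally it reads the root.

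Node values never decrease and never exceed the sum of the children. After two attempts, the node is at least the sum its children had before the first. Indeed, if both attempts fail, the first CAS that spoils the second attempt was prepared after the first attempt began.

By induction on height, once all of the given calls from below a node have passed it, its value is at least their number. The last of them to read the root therefore returns at least $r$. □

**Theorem 2.3** (Max registers [4]). *A linearizable max register over $q$ ordered values can be implemented with $O(\log q)$ reads and writes per operation.*

**Theorem 2.4** (Fetch-and-increment [8]). *A linearizable fetch-and-increment object for $q$ processes can be implemented with $O(\log q)$ steps per operation.*

The last implementation uses LL/SC, which CAS simulates with version tags. We call its $q$ process identities **ports**, and we let its first response be 1.

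## 3 The Bounded-Error Wake-Up Problem

**Definition 3.1** (Generalized wake-up [11]). For $s_1\le\dots\le s_n\le n$, the problem $J(s_1,\dots,s_n)$ has three requirements.

1. **Termination:** every process returns an integer in $[1,n]$.
2. **Truthfulness:** the value $j$ is returned only after $j$ processes have woken.
3. **Non-triviality:** for every $j$, fewer than $j$ processes return values below $s_j$.

The **hard problem** is $J(1,2,\dots,n)$.

**Definition 3.2** (Error). An algorithm for a problem or a linearizable object has **error $\delta$** if two conditions hold under every adversary. With probability 1, each operation that keeps receiving steps returns. With probability at least $1-\delta$, no prefix of the execution violates the specification.

Thus $\delta$ bounds the probability of any mistake in the entire execution. Throughout, $0<\delta\le1/4$, and
$$\Lambda(x,\delta)=\min\{\log n,\ \log\log(x/\delta)\}.$$

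All our lower bounds on total work come from one kind of workload.

**Definition 3.3.** A **$(g,b,a)$-workload** consists of $g$ phases, run one after another. In each phase, $b$ processes perform one task each. Some task results are designated **high**, possibly depending on earlier phases. As long as the specification has not been violated:

1. a completed phase has at least $a$ high results;
2. a phase has no high result while at most $a$ of its tasks have begun.

**Theorem 3.4** (Bounded-error wake-up theorem). *Fix $\eta>0$. On a $(g,b,a)$-workload with $a\ge\eta b$, every algorithm with error $\delta$ has expected work $\Omega(gb\min\{\log b,\log\log(g/\delta)\})$.*

*Proof.* Every task takes a step, so we may assume that the minimum exceeds a large constant depending on $\eta$. Let $t$ be the largest integer such that
$$3^t\le a/2\qquad\text{and}\qquad q:=(\eta/2)^{3^t}\ge16\delta/g .$$
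Then $t=\Omega(\min\{\log b,\log\log(g/\delta)\})$.

At the start of each phase the adversary tosses a fair coin. On heads it runs the phase in lockstep. On tails it chooses a uniformly random set $S$ of $a$ of the phase's processes, plays $t$ rounds of the restricted run of Theorem 2.1, and then completes the phase. A fixed set of at most $3^t$ processes lies in $S$ with probability at least $(a/2b)^{3^t}\ge q$.

Let $C_j$ be the event that no violation precedes phase $j$. Let $\pi_j$ be the probability that $C_j$ holds and a lockstep run of phase $j$ would produce a high result within $t$ rounds. On tails, the simulated lockstep run is independent of $S$. Such a result therefore appears in the real run with probability at least $q$, and by property 2 it is a violation. So the first violation falls in phase $j$ with probability at least $q\pi_j/2$. Summing over $j$ gives
$$\sum_j\pi_j\le 2\delta/q\le g/8 .$$

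Call a phase *expensive* if its coin is heads, it has no high result within $t$ rounds, and there is no violation by its end. By property 1, an expensive phase costs at least $at$ steps. The expected number of expensive phases is at least
$$\sum_j\tfrac12\big(\Pr[C_j]-\pi_j\big)-\delta\ \ge\ \tfrac12\big(\tfrac34g-\tfrac18g\big)-\tfrac14\ \ge\ \tfrac{g}{16}.$$
The expected work is thus at least $gat/16$. □

**Corollary 3.5** (Lower bound for the hard problem). *Every algorithm for the hard problem with error $\delta$ has expected work $\Omega(n\,\Lambda(n,\delta))$.*

*Proof.* Assume $n\ge4$. Put $a=\lfloor\sqrt n/2\rfloor$, $b=2a$ and $g=\lfloor n/b\rfloor$. Each phase wakes $b$ new processes. A result in phase $j$ is high if it exceeds $(j-1)b+a$.

Truthfulness gives property 2. By non-triviality, at most $(j-1)b+a$ processes return values at most $(j-1)b+a$. By truthfulness, they include all $(j-1)b$ earlier processes. This gives property 1, and Theorem 3.4 applies. □

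**Remark.** Error does not help the slowest process. Let $t=\lfloor\log_3(n/4)\rfloor$, and let $S$ omit one random process. By Theorem 2.1, the lockstep run returns $n$ within $t$ rounds with probability at most $4\delta/3\le1/3$. It returns $n$ at some time with probability at least $3/4$. So with constant probability some process takes $\Omega(\log n)$ steps.

## 4 Lower Bounds

**Definition 4.1** (Approximate objects [11]). A read of an **$h$-approximate counter** returns a value within $h$ of the number of preceding increments. A removal from an **$h$-relaxed** queue, stack or priority queue takes one of the first $h$ remaining elements.

**Theorem 4.2.** *Fix $\varepsilon>0$ and let $m\ge n^2$. Every implementation with error $\delta$ has expected work $\Omega(m\,\Lambda(m,\delta))$ for:*

1. *$m$ operations on an $h$-approximate counter, if $h\le(1-\varepsilon)n/2$;*
2. *$m$ removals from an $h$-relaxed queue, stack or priority queue preloaded with at least $m$ elements, if $h\le(1-\varepsilon)n$.*

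*Proof.* We may assume that $n$ is large. Put $b=n$, $a=\lfloor\varepsilon n/2\rfloor$ and $g=\lfloor m/2n\rfloor\ge\sqrt m/4$. By Theorem 3.4, it suffices to give a $(g,b,a)$-workload in each case.

1. A task is an increment followed by a read. If $V$ increments precede the phase, a result is high if it exceeds $V+a+h$. Property 2 is immediate. The process whose increment is $i$th in the phase reads at least $V+i-h$. Since $2a+2h\le n$, this is high for all $i>n-a$.

2. A task is one removal. A result is high if its position, among the elements present when the phase began, exceeds $a+h$. The first $a$ removals cannot reach such a position. The $n$ removed elements are distinct, so at least $n-a-h\ge a$ of them are high. □

**Remark.** Exact counters are the case $h=0$ of part 1. Fetch-and-increment is the case $h=1$ of part 2.

## 5 Upper Bounds

All our upper bounds follow from one construction.

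**Theorem 5.1** (Ticket dispenser). *Let $M\ge n$ be a sufficiently large power of two, and let $h\ge1$ be an integer. There is a procedure* Ticket*, using $M^{O(1)}$ initialized registers of $O(\log M)$ bits, with the following properties. Suppose the adversary begins $k$ calls, where $k$ may be random and $1\le k\le M$.*

1. *The expected work is $O(\lceil n/h\rceil\,\mathbb E[k]\log\log M)$.*
2. *With probability at least $1-1/M$, the calls return distinct positive integers, no call returns $j$ before $j$ calls have begun, and the calls are linearizable as removals from an $h$-relaxed queue holding $1,2,3,\dots$.*

### 5.1 The dispenser

Tickets are released in **batches**, one at a time. A batch is divided into small buckets, which callers choose at random. When one bucket is crowded, every bucket has almost certainly been chosen often enough to use up its tickets. The adversary can delay the callers who chose it, but cannot undo their choices. So one caller can close a whole batch after inspecting one bucket.

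We must not release more tickets than there are calls. We bound the number of calls from below by adding the exact number of tickets in old batches to a sampled count of more recent callers. Callers make themselves countable by registering in a window of time. The adversary can delay a registration until its window is over, so we use nested windows of $O(\log\log M)$ different lengths. A caller who misses a short window is counted in the next longer one.

**Parameters.** Let $\ell=\log M$ and $\lambda=\lceil\log\ell\rceil$. Put $T_0=1$, $K_1=2^{20\lambda}$ and $T_d=K_dT_{d-1}$. For $d\ge2$, let $K_d$ be the largest power of two with $K_d^{20}\le T_{d-1}$. Let $D$ be the least index with $T_D\ge M^4$.

For $d\ge2$ we have $K_d\ge T_{d-1}^{1/40}$ and $K_{d+1}^{20}\le T_d<K_d(2K_d)^{20}$. Hence, for large $M$ and $1\le d\le D$,
$$D=O(\lambda),\qquad 2D\le\ell\le K_d\le M,\qquad K_{d+1}\le K_d^2,\qquad K_D^{41}\ge M^4. \tag{1}$$

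**Clock and windows.** A register Clock holds a **time** $\tau\in[0,M^4]$, initially 0, and a pointer to an immutable **record**. The record contains integers $F_\tau\le G_\tau\le M$, with $F_0=G_0=0$. Here $F_\tau$ counts the tickets of earlier batches, and $G_\tau$ is our lower estimate of the number of calls.

Let $c_\tau$ be the largest power of two not exceeding $\min\{h,G_\tau-F_\tau\}$, or 0 if $G_\tau=F_\tau$. Batch $\tau$ consists of the tickets $F_\tau+1,\dots,F_\tau+c_\tau$.

A **window of level $d$** is an interval of times $[iT_d,(i+1)T_d)$. The one containing $\tau$ is $w_d(\tau)$. A window of level $d\ge1$ has $K_d$ children of level $d-1$. If $w$ starts at time $\sigma$, we write $F(w)=F_\sigma$.

---
**Algorithm 1** The main loop.

```
procedure Ticket()
    y[D+1] ← M;  joined[1..D] ← none
    loop
        read Clock, obtaining the time τ
        if τ = M^4 then return 1                      (give up)
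        if joined[d] ≠ w_d(τ) for some d in 1..D then
            d ← the largest such level
            y[d] ← Register(w_d(τ), y[d+1]);  joined[d] ← w_d(τ)
        else
            r ← Draw(τ)
            if r ≠ none then return F_τ + r
            Tick(τ)
```
---

A call **enters** a window of level $d\ge1$ at the clock read that leads it to register there. It enters the level-0 window $\{\tau\}$ at the clock read that leads to Draw$(\tau)$.

The clock will have moved past $\tau$ whenever Tick$(\tau)$ ends. So a call enters each window at most once. When it does, it has already completed registration in all ancestors of that window.

**Registering.** Let $w$ have level $d\ge1$, and put $K=K_d$. Let $Z$ be the least power of $K$ that is at least $K^6M$. For each $z\in\{1,K,K^2,\dots,Z\}$, the window has an array $A_z$ of $z$ bits, initially 0. There are at most $\ell$ arrays.

The array $A_z$ is divided into $B_z=\max\{1,z/K^{12}\}\le M$ equal **blocks**. A block with $x$ set bits gives the estimate
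$$\mathrm{est}_z(x)=\begin{cases}x&\text{if }B_z=1,\\ B_z\max\{0,\,x-K^7\}&\text{otherwise.}\end{cases}$$
In both cases $\mathrm{est}_z(x)\ge xB_z-z/K^5$.

At level 1, each block also has a tally, and $w$ has a max register $\mathrm{Max}_w$, initially 0, over the $K_1^{O(1)}$ possible estimates. Operations on these objects cost $O(\lambda)$.

---
**Algorithm 2** Registering in a window.

```
procedure Register(w, y)
    u ← a uniformly random label in [0, Z)
    z ← the least power of K that is at least K^6·y
    while z ≥ 1 and CAS(A_z[u mod z], 0, 1) succeeds     (a probe)
        y ← min(y, z)
        if w has level 1 then
            x ← Count(u mod z) on the tally of this bit's block
            write est_z(x) to Max_w
        z ← z/K
    return y
```
---

**Drawing.** Suppose $c=c_\tau>0$, and put $\beta=\min\{c,4^\lambda\}$. The batch has $c/\beta$ **buckets**, numbered from 0. Each has $8\beta$ bits called **slots**, a tally over its slots, and a fetch-and-increment object with one port per slot. Separate memory is reserved for each pair $(\tau,c)$.

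---
**Algorithm 3** Drawing from a batch.

```
procedure Draw(τ)
    if c_τ = 0 then return none
    repeat
        pick a bucket j and one of its slots i uniformly     (a pick)
        if CAS(slot i of bucket j, 0, 1) succeeds then
            r ← fetch-and-increment on bucket j, through port i
            if r ≤ β then return jβ + r
    until Count(i) on bucket j returns at least 4β
    return none
```
---

**Scanning.** Blocks at higher levels are too large for tallies. They are read slowly instead, one bit per clock tick.

For each $K=K_d$ and each $B\le M$, fix a table of $M^{13}$ lists, each consisting of $K^7$ blocks out of $B$. We require that every set of at least $B/K^5$ blocks is missed by fewer than $M$ lists. Such a table exists: a random list misses a given set with probability at most $e^{-K^2}$, so a random table fails with probability at most $2^MM^{13M}e^{-K^2M}<1$. This is the standard probabilistic construction of a disperser. The tables are part of the program.

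A **scan** of a window is specified by a **seed** in $[1,M^{13}]$. For each array of the window, it reads every bit of every block in the list selected by the seed. At level $d\ge2$, a scan makes at most $\ell K_d^7K_d^{12}\le T_{d-1}$ reads.

**Ticking.** For each level $d\ge1$, the record also stores $F(w_d(\tau))$ and, if $\tau\ge1$, $F(w_d(\tau-1))$. For $d\ge2$ it stores the state of the current scan: its window $w$, the value $F(w)$, the seed, the position, and the count in the current block. The record occupies $O(D)$ registers.

---
**Algorithm 4** Tick$(\tau)$, which tries to install the next record.

1. Read record $\tau$, and put $F_{\tau+1}=F_\tau+c_\tau$.
2. If $\tau\ge1$, let $w=w_1(\tau-1)$, read $\mathrm{Max}_w$, and **offer** the value $F(w)+\mathrm{Max}_w$.
3. For each $d=2,\dots,D$:
   - If $\tau$ is a positive multiple of $T_{d-1}$, draw a uniform seed and start a scan of $w_d(\tau-1)$.
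   - If a level-$d$ scan is in progress, perform its next read. If this completes a block of $A_z$ in window $w$, with $x$ ones seen, offer $F(w)+\mathrm{est}_z(x)$.
4. Let $G_{\tau+1}$ be the maximum of $G_\tau$ and the offers, capped at $M$.
5. Write the new record to memory reserved for this process and $\tau$. CAS Clock from the value read in Algorithm 1 to $\tau+1$ and the new pointer.

---

A Tick costs $O(\lambda)$ steps. If its CAS fails, the Tick has no effect. Each installed scan ends before the next scan of its level starts.

### 5.2 Correctness

Let $N(w)$ be the number of calls that ever enter $w$, and let $N_d$ be its sum over the windows of level $d$. Always $N_d\le M^5$ and $N_D\le k$.

The labels drawn in one window, listed in the order drawn, are independent and uniform under any adversary. The same holds for the picks in one batch, given its size. We regard each list as a prefix of an infinite independent sequence.

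**Lemma 5.2.** *The expected total number of picks is $O(\mathbb E[N_0]+\mathbb E[\sum_\tau c_\tau])$.*

*Proof.* Fix a batch $\tau$ of size $c>0$. Call a pick *repeated* if its Count returns less than $4\beta$. Each Draw has at most one pick that is not repeated. By Theorem 2.2, the repeated picks cover fewer than $4\beta$ slots in each bucket.

So if $Y\ge4N(\{\tau\})$ picks have been made, at least $3Y/4$ of them lie in some set of half the $8c$ slots. By Hoeffding's inequality, the first $Y$ picks have this property with probability at most $2^{8c}e^{-Y/8}$. The largest $Y$ with the property therefore has expectation $O(c)$. Since $c$ is fixed before the first pick, we may sum over the batches. □

A call makes a bounded number of iterations of the main loop, and $\sum_\tau c_\tau\le M$. Hence every call that keeps receiving steps returns with probability 1. We may therefore assume that the adversary finally runs every begun call to completion. This only adds work, and it erases no violation.

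Call a block of $A_z$ **heavy** if its number of set bits is at least the average over the blocks of $A_z$, minus $K^7$. Blocks have at most $K^{12}$ bits, so at least a $K^{-5}$ fraction of them are heavy.

**Lemma 5.3.** *With probability at least $1-M^{-5}$, the execution is **good**, meaning that all of the following hold.*

1. *At all times, the estimate given by any block is at most the number of calls that have entered its window.*
2. *Every seed selects, in each array of its window, a block that is heavy when the seed is drawn.*
3. *Whenever a bucket has $4\beta$ set slots, at least $\beta$ distinct slots have been picked in every bucket of its batch.*

*Proof.* We take the statements in order.

1. This is immediate if $B_z=1$. Otherwise, the number of the first $i$ labels that fall in a given block is binomial with mean $\mu=i/B_z$. An estimate above $i$ requires more than $\mu+K^7$ set bits, which is possible only if $\mu<K^{12}$. By Bernstein's inequality, this has probability at most $e^{-K^2/3}\le e^{-\ell^2/3}$. There are $M^{O(1)}$ choices of window, block and $i\le M$.

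2. The heavy blocks are determined before the seed is drawn. By the choice of the tables, a seed fails with probability at most $\ell M^{-12}$. At most $DM^5$ seeds are drawn, including those of unsuccessful Ticks.

3. This is immediate if there is one bucket. Otherwise $\beta\ge\ell^2$, and we consider the first $2c$ picks. A given bucket receives $2\beta$ of them in expectation, and at least $4\beta$ with probability at most $e^{-2\beta/3}$. Until $\beta$ of its slots have been picked, each pick finds a new one with probability at least $7\beta/(8c)$. By a Chernoff bound with mean $7\beta/4$, fewer than $\beta$ are found with probability at most $e^{-\beta/7}$. Exclude both events for all $M^{O(1)}$ buckets. Then $4\beta$ set slots in one bucket imply more than $2c$ picks, and hence $\beta$ picked slots in every bucket.

The total failure probability is at most $D\ell M^{-7}+M^{O(1)}e^{-\ell^2/7}\le M^{-5}$. □

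**Lemma 5.4.** *In a good execution:*

1. *If the clock reaches $\tau+1$, each ticket of batch $\tau$ is eventually drawn by exactly one call, its **owner**. The last time that the owner reads from Clock is $\tau$.*
2. *Every offer is at most the number of calls begun when it is made. Consequently $\sum_\tau c_\tau\le k$.*
3. *Every installed record satisfies $G_\tau\le F_\tau+\rho c_\tau$, where $\rho=2\lceil n/h\rceil$.*

*Proof.*

1. Some Draw$(\tau)$ returned none. If the batch is nonempty, a bucket therefore had $4\beta$ set slots, and so every bucket had $\beta$ picked slots. Each picked slot is eventually set by exactly one call, which then performs a fetch-and-increment. Thus every bucket gives out each of the ranks $1,\dots,\beta$ exactly once. A call that receives such a rank returns without reading Clock again.

2. Consider an offer from a window $w$ starting at $\sigma$. The $F(w)$ owners of earlier tickets began before the clock reached $\sigma$, and they never read a time $\ge\sigma$. They are therefore distinct from the calls that have entered $w$. Now apply Lemma 5.3(1). For the consequence, note that $\sum_{\tau'\le\tau}c_{\tau'}=F_\tau+c_\tau\le G_\tau$.

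3. When record $\tau$ is installed, the calls that have returned hold distinct tickets at most $F_\tau$, and at most $n$ calls are pending. By part 2, $G_\tau-F_\tau\le n$. If $G_\tau-F_\tau\le h$, then $G_\tau-F_\tau\le2c_\tau$. Otherwise $c_\tau>h/2$, and so $n\le\rho c_\tau$. □

### 5.3 Work

Fix a window $w$ of level $d\ge1$, and put $K=K_d$. Let $z(i)$ be the least power of $K$ that is at least $K^2i$. The $i$th entrant of $w$ is **unlucky** if its label agrees modulo $z(i)$ with an earlier label. Given the past, this has probability at most $K^{-2}$.

Let $U(w)$ count the unlucky entrants, and let $U_d$ be its sum over level $d$. Then
$$\mathbb E[U_d]\le\mathbb E[N_d]/K_d^2. \tag{2}$$

If $N(w)\ge1$, put $z^*=z(N(w))$, so that $z^*<K^3N(w)$. An entrant is **crowded** if its label agrees modulo $z^*$ with that of another entrant. All members of a residue class except the first are unlucky, so at most $2U(w)$ entrants are crowded. Only crowded entrants can fail a probe in an array of size at least $z^*$. Define
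$$\mathrm{err}(w)=3N(w)/K^2+2U(w).$$

**Lemma 5.5.** *Let $v=[\sigma,\sigma+T)$ be a child of $w$. Suppose that $R$ registrations in $w$ are complete when the clock leaves $v$. If the execution is good and the clock reaches $\sigma+2T$, then*
$$G_{\sigma+2T}\ge F(w)+R-\mathrm{err}(w).$$

*Proof.* Write $N=N(w)$. We may assume $N\ge1$.

An entrant whose probes start below $z^*$ has argument $y<N/K^3<M$. It has therefore set a bit in an array of size less than $N/K^3$ in some ancestor of $w$. In each ancestor, these arrays have at most $2N/K^3$ bits altogether. By (1), there are at most $2DN/K^3\le N/K^2$ such entrants.

Every other entrant that is not crowded sets a bit of $A_{z^*}$. So at least
$$R'=R-N/K^2-2U(w)$$
of the $R$ completed registrations have set distinct bits of $A_{z^*}$. If $R'\le0$, there is nothing to prove.

Suppose $d=1$. Some block contains at least $R'/B_{z^*}$ of these bits. By Theorem 2.2, one of the completed registrations wrote at least $R'-z^*/K^5$ to $\mathrm{Max}_w$. The successful Tick$(\sigma+1)$ reads $\mathrm{Max}_w$ afterwards.

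Suppose $d\ge2$. The successful Tick$(\sigma+T)$ draws a seed for $w$ after the clock has left $v$, and the scan is complete in record $\sigma+2T$. By Lemma 5.3(2), the scan includes a block of $A_{z^*}$ that was heavy when the seed was drawn. Bits are never cleared, so this block gives an estimate of at least $R'-2z^*/K^5$. If $B_{z^*}=1$, the estimate is even at least $R'$.

In both cases the claim follows from $z^*<K^3N$. The cap at $M$ has no effect, by Lemma 5.4(2). □

The next lemma is the central step. When $h=n$, it says that an average call enters only a constant number of windows at each level.

**Lemma 5.6.** *For $0\le d\le D$, we have $\mathbb E[N_d]\le2(\rho+5)\,\mathbb E[k]$.*

*Proof.* Consider a good execution, a window $w$ of level $d\ge1$, and a child $v=[\sigma,\sigma+T)$ such that the clock reaches $\sigma+2T$.

Two groups of calls have completed registration in $w$ when the clock leaves $v$. The first consists of the $N(v)$ entrants of $v$. The second consists of the owners of the tickets in $(F(w),F_\sigma]$. The groups are disjoint, because these owners never read a time $\ge\sigma$. So $R\ge N(v)+F_\sigma-F(w)$. Lemmas 5.5 and 5.4(3) give
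$$N(v)\le(F_{\sigma+2T}-F_\sigma)+\rho\,c_{\sigma+2T}+\mathrm{err}(w).$$

Sum this over the windows $v$ of level $d-1$. The first terms total at most $2k$, and the second terms at most $\rho k$. For at most two windows with entrants, the clock does not reach $\sigma+2T$. Each of these has at most $k$ entrants. Since $w$ has $K_d$ children,
$$N_{d-1}\le(\rho+4)k+3N_d/K_d+2K_dU_d .$$

Executions that are not good contribute at most $M^5\cdot M^{-5}=1$ to $\mathbb E[N_{d-1}]$. By (2),
$$\mathbb E[N_{d-1}]\le(\rho+5)\,\mathbb E[k]+5\,\mathbb E[N_d]/K_d .$$
Since $K_d\ge10$ and $N_D\le k$, the lemma follows by downward induction. □

**Lemma 5.7.** *At each level $d\ge1$, the expected number of probes is $O(\rho\,\mathbb E[k])$.*

*Proof.* By (1), a window of level $D$ has $O(1)$ arrays, which settles that level.

Let $d<D$, $K=K_d$ and $K'=K_{d+1}\le K^2$. Fix a window $w$ of level $d+1$. We count the probes made in its $K'$ children in four groups.

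1. Each registration makes at most one failed probe.
2. In one child, the arrays of size at most $N(w)/K'$ have at most $2N(w)/K'$ bits. Successful probes in such arrays number at most $2N(w)$ over all the children.
3. Each crowded entrant of $w$ registers in at most $K'$ children, making at most $\ell\le K'$ probes in each. These probes number at most $2K'^2U(w)$.
4. Any other entrant of $w$ leaves Register with $y\le z^*<K'^3N(w)$. Indeed, it either set a bit of $A_{z^*}$ or started below that array. In a child, its probes therefore start below $K^7y\le K^{13}N(w)$. At most 16 of them are in arrays larger than $N(w)/K'\ge N(w)/K^2$.

Level $d$ thus has at most $17N_d+2N_{d+1}+2K_{d+1}^2U_{d+1}$ probes. Apply (2) and Lemma 5.6. □

*Proof of Theorem 5.1.*

1. **Work.** A probe costs $O(1)$ steps at levels $d\ge2$, and $O(\lambda)$ steps at level 1. A pick and a Tick each cost $O(\lambda)$ steps. There are at most $N_0$ Ticks and at most $k+\sum_dN_d$ clock reads. Also, $\mathbb E[\sum_\tau c_\tau]\le\mathbb E[k]+1$ by Lemmas 5.3 and 5.4. By Lemmas 5.2, 5.6 and 5.7, the expected work is
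$$O\big((D+\lambda)\,\rho\,\mathbb E[k]\big)=O\big(\lceil n/h\rceil\,\mathbb E[k]\log\log M\big).$$

2. **Correctness.** The clock reaches $M^4$ only if $N_0\ge M^4$. Since $\mathbb E[N_0]=O(M^2)$, this has probability $O(M^{-2})$. So with probability at least $1-1/M$, the execution is good and no call gives up. Assume this.

   The tickets are distinct by construction. A ticket of batch $\tau$ is at most $G_\tau$, which by Lemma 5.4(2) is at most the number of calls begun.

   Linearize each call at its last clock read. While the clock shows $\tau$, the linearized calls include the owners of all tickets up to $F_\tau$, and no linearized call has a ticket above $F_\tau+c_\tau$. Since $c_\tau\le h$, each call takes one of the $h$ smallest remaining tickets. □

### 5.4 The hard problem and the approximate objects

**Theorem 5.8.** *For $0<\delta\le1/4$, the optimal expected work of the hard problem with error $\delta$ is*
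$$\Theta\big(n\min\{\log n,\ \log\log(n/\delta)\}\big).$$

*Proof.* The lower bound is Corollary 3.5.

For the upper bound, take $h=n$ and a sufficiently large $M=\Theta(n/\delta)$. Each process calls Ticket once and returns the result, capped at $n$. With probability at least $1-\delta$, the results are truthful and distinct. Distinct positive integers satisfy non-triviality. The expected work is $O(n\log\log(n/\delta))$.

When $\log n$ is the smaller term, use the deterministic $O(n\log n)$ algorithm of [11]. □

The same algorithm solves every $J(s_1,\dots,s_n)$ with $s_j\le j$ for all $j$. So none of these problems can yield a larger lower bound at error $\delta$.

**Corollary 5.9** (Tight adaptive renaming). *For every constant $\gamma>0$, there is an algorithm that gives any $k$ participants the names $1,\dots,k$ with probability at least $1-n^{-\gamma}$, in $O(k\log\log(4n))$ expected work.*

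*Proof.* Apply Theorem 5.1 with $h=n$ and $M$ polynomial in $n$. The $k$ tickets are distinct and at most $k$. □

**Corollary 5.10.** *Under the hypotheses of Theorem 4.2, suppose also that $h\ge\varepsilon n$. Then in both cases the optimal expected work is $\Theta(m\,\Lambda(m,\delta))$. Here $m$ is known in advance, and the second case concerns removals only.*

*Proof.* Take a sufficiently large $M=\Theta(m/\delta)$. For removals, store the preloaded elements in an array in removal order, and return the element indexed by a ticket.

For the counter, an increment calls Ticket. A read returns $F_\tau$ from the current record, and is linearized at its clock read. By the proof of Theorem 5.1, the number of increments linearized before it lies in $[F_\tau,F_\tau+h]$.

Since $\lceil n/h\rceil=O(1)$, both objects cost $O(m\log\log(m/\delta))$. When $\log n$ is the smaller term, use the exact objects of [8] and [10]. □

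## 6 Conclusion

We determined the expected work of the hard wake-up problem for every error probability up to $1/4$. Its $\Omega(n\log n)$ bound extends to error $\delta$ exactly when $\log(1/\delta)=n^{\Omega(1)}$. At polynomially small error the cost is $\Theta(n\log\log n)$, although the slowest process still needs $\Omega(\log n)$ expected steps. The bounds of [11] for approximate counters and relaxed removals fall in the same way, in the range covered by Corollary 5.10.

We have not settled exact linearizable counters or fetch-and-increment. Our dispenser can give a later call a smaller ticket from the same batch, so it does not implement either object at this cost. For polynomially many operations and polynomially small error, their amortized complexity lies between $\Omega(\log\log n)$ and $O(\log n)$. By Theorem 5.8, the reduction from the hard problem cannot raise the lower bound. Our construction also uses large constants, polynomial space and non-explicit tables, none of which we have tried to optimize.
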